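# Exact Vector Ekeland Variational Principles from Weak Minimizers on Compact Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We extend the exact vector Ekeland variational principle of Bao, Gutiérrez, Novo and Ródenas-Pedregosa by replacing its closedness assumption with a test on countable compact sets. The final space carries no topology and the domination set is arbitrary. In particular, a lower bounded function from a complete metric space into $\mathbb R^m$ has Ekeland points for the Pareto order whenever all its small continuous perturbations in a fixed interior direction have weak minimizers on nonempty compact sets. No semicontinuity is assumed, and the perturbations cannot be omitted, already for $m=2$. For functions with precompact range and a class of domination sets containing the proper algebraically solid convex cones, we also prove the converse. There the Ekeland principle is stable under small continuous perturbations if and only if the Weierstrass theorem is, and if and only if the jumps of the function form no cycle of small height.

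**KEYWORDS**
Ekeland variational principle; Dancs-Hegedüs-Medvegyev's fixed point theorem; Weierstrass theorem; vector optimization; discontinuous objective

**AMS CLASSIFICATION**
47H10; 49J53; 90C29

## 1. Introduction

Ekeland's variational principle (EVP) [8] is the usual substitute for the Weierstrass theorem when compactness is missing. For a function $g$ from a complete metric space $(X,d)$ into a linear space with domination set $E$, it asks for a point $\bar x$ such that $S_{E,q}(\bar x)\subseteq\{\bar x\}$, where
$$S_{E,q}(x):=\{y\in X: g(y)+d(x,y)q\le_E g(x)\}.$$
Such a point is commonly obtained from the fixed point theorem of Dancs, Hegedüs and Medvegyev [6] or from an ordering principle.

Bao et al. [2, Theorem 4.3] proved an exact EVP for free-disposal sets with $E+E\subseteq E$. They assume that $S_{E,q}(x)\subseteq\operatorname{cl}S_{E,q}(x_n)$ along Picard sequences $x_n\to x$. This covers strictly decreasing lower semicontinuous functions, whose scalar forerunners are studied in [1,4,14]. The principles of Bao and Théra [3], Qiu [15, Theorem 2.1] and Hamel and Zălinescu [11, Theorems 3.4 and 3.7] require lower bounds for decreasing sequences. Ivanov and Zlateva [12] and, recently, Kamburova [13, Theorem 2.5] avoid transitivity by means of a semicontinuity property of the dynamic system along orbits. All these results find $\bar x$ in the closure of the set reached from the starting point in finitely many steps. A vector function, however, can jump to an incomparable value, and then this closure may contain no solution.

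We obtain three results that allow such jumps.

1. Theorem 3.1 is an exact EVP for an arbitrary set $E$, and it contains [2, Theorem 4.3]. Its hypothesis concerns countable compact sets. The hypothesis is also necessary if the conclusion is requested on all closed sets containing the starting point and for all Lipschitz equivalent metrics (Corollary 3.5).
2. Theorem 3.7 shows that, under a lower boundedness condition, it is enough that the small step perturbations of $g$ have weak minimizers on countable compact sets. Example 3.9 shows that this property of $g$ alone is not enough.
3. Theorem 4.3 characterizes, by finite systems of inequalities between cluster values, the functions whose EVP survives small continuous perturbations and passage to closed subsets. It requires a precompact range and the conditions (6) on $E$.

In the new situations $\bar x$ need not dominate the starting point (Example 4.4), so its position is described by distance and nondomination estimates.

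Three devices are borrowed. Transfinite iteration goes back to Caristi [5] (see also [10]). Chains with small total error are Easton's strong chains [7]. The scalarization in Theorem 4.3 is built as in Rockafellar's theorem on cyclically monotone operators [16].

Section 2 fixes the notation and proves a fixed point theorem. Section 3 contains the exact EVPs, and Section 4 the characterization.

## 2. Preliminaries

Throughout, $(X,d)$ is a nonempty complete metric space, $Y$ is a real linear space, $\emptyset\ne E\subseteq Y$ and $q\in Y\setminus\{0\}$. For $y,z\in Y$ we write
$$y\le_E z\iff z-y\in E,\qquad y\prec z\iff y+tq\le_E z\ \text{ for some }t>0 .$$
A point $x\in K$ is a *weak minimizer* of $f:K\to Y$ on $K$ if no $u\in K\setminus\{x\}$ satisfies $f(u)\prec f(x)$. For a proper convex cone $E$ with $q\in\operatorname{core}E$, this is the usual weak efficiency. Finite sets count as countable. A *step function* on a compact set is a continuous real function with finitely many values.

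Let $\Phi:X\rightrightarrows X$ be a dynamic system. A finite or infinite sequence with $x_{n+1}\in\Phi(x_n)$ is a *Picard sequence*, and its *length* is $\sum_n d(x_n,x_{n+1})$. Put
$$r(x):=\sup\{d(x,y):y\in\Phi(x)\cup\{x\}\}\in[0,+\infty].$$
Thus $r(x)=0$ if and only if $\Phi(x)\subseteq\{x\}$.

**Definition 2.1.** A countable compact set $K\subseteq X$ is *$\Phi$-null* if $\{x\in K:r(x)\ge t\}$ is finite for each $t>0$. Given $h:K\to\mathbb R$, an *$h$-successor* of $x\in K$ is a point $y\in K\cap\Phi(x)$ with $|h(y)-h(x)|<d(x,y)$. Necessarily $y\ne x$.

**Lemma 2.2.** *For each $x_0\in X$ there are a countable ordinal $\theta\ge1$ and a family $(x_\alpha)_{\alpha<\theta}$ starting at $x_0$ with the following properties, where*
$$L(\alpha):=\sum_{\iota<\alpha}d(x_\iota,x_{\iota+1}),\qquad K_{\gamma,\alpha}:=\{x_\zeta:\gamma\le\zeta\le\alpha\}\qquad(\gamma\le\alpha<\theta).$$

- (i) *$L(\alpha)<+\infty$, $d(x_\gamma,x_\alpha)\le L(\alpha)-L(\gamma)$, $L$ is strictly increasing, and $K_{\gamma,\alpha}$ is $\Phi$-null.*
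- (ii) *If $L$ is bounded, then $\theta=\beta+1$ and $\Phi(x_\beta)\subseteq\{x_\beta\}$.*
- (iii) *If $x_\gamma=x_\alpha$ with $\gamma<\alpha$, then every point of $K_{0,\alpha}$ has an $h$-successor for $h=0$.*
- (iv) *Suppose the points $x_\zeta$ are pairwise distinct and $0\le s<L(\alpha)-L(\gamma)$. Then there is a step function $h:K_{\gamma,\alpha}\to[0,s]$ with $h(x_\gamma)=0$ and $h(x_\alpha)=s$ such that every point of $K_{\gamma,\alpha}\setminus\{x_\alpha\}$ has an $h$-successor.*

**Proof.** We proceed by recursion, keeping the inequality in (i). If $r(x_\alpha)=0$, we stop with $\theta=\alpha+1$. Otherwise we choose $x_{\alpha+1}\in\Phi(x_\alpha)$ with
$$d_\alpha:=d(x_\alpha,x_{\alpha+1})\ge\min\{1,r(x_\alpha)/2\}>0. \tag{1}$$
At a limit ordinal $\alpha$ we stop with $\theta=\alpha$ if $\sup_{\gamma<\alpha}L(\gamma)=+\infty$. Otherwise the inequality in (i) shows that $(x_\gamma)_{\gamma<\alpha}$ is a Cauchy net. We let $x_\alpha$ be its limit, and the inequality persists.

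The intervals $(L(\alpha),L(\alpha+1))$ are nonempty and pairwise disjoint, so the recursion stops at a countable stage. This gives (ii).

The map $\zeta\mapsto x_\zeta$ is continuous on the compact ordinal interval $[\gamma,\alpha]$. Hence $K_{\gamma,\alpha}$ is countable and compact. It is $\Phi$-null by (1), since $\sum_{\iota<\alpha}d_\iota<+\infty$. This completes (i).

In (iii), each point of $K_{0,\alpha}$ equals $x_\zeta$ for some $\zeta<\alpha$, and $x_{\zeta+1}$ is the required successor.

For (iv), take a finite set $F\subseteq[\gamma,\alpha)$ with $\sum_{\iota\in F}d_\iota>s$. Put $\mu:=s/\sum_{\iota\in F}d_\iota<1$ and
$$h(x_\zeta):=\mu\sum_{\iota\in F,\ \iota<\zeta}d_\iota .$$
The map $\zeta\mapsto x_\zeta$ is now a homeomorphism of $[\gamma,\alpha]$ onto $K_{\gamma,\alpha}$, and each interval $[\gamma,\iota]$ is open and closed. So $h$ is a step function. Finally, $0\le h(x_{\zeta+1})-h(x_\zeta)\le\mu d_\zeta<d_\zeta$ for $\gamma\le\zeta<\alpha$. □

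**Theorem 2.3 (Fixed point theorem).** *Let $x_0\in X$ and let $\ell:X\to\mathbb R\cup\{-\infty\}$ be bounded from above. Assume:*

**(H)** *For each $\Phi$-null set $K\ni x_0$ and each step function $h:K\to\mathbb R_+$ with $h(x_0)=0$, some $x\in K$ with $h(x)\le\ell(x)$ has no $h$-successor.*

*Then there is $\bar x\in X$ with $\Phi(\bar x)\subseteq\{\bar x\}$ and $d(x_0,\bar x)\le\ell(\bar x)$.*

**Proof.** Consider the family of Lemma 2.2. Its points are pairwise distinct, by part (iii) and (H) with $h=0$. Taking $K=\{x_0\}$ gives $L(0)=0\le\ell(x_0)$.

Let $\alpha>0$ and $0\le s<L(\alpha)$. Apply (H) to $K_{0,\alpha}$ and the function $h$ of part (iv). The resulting point can only be $x_\alpha$, so $s\le\ell(x_\alpha)$.

Hence $L(\alpha)\le\ell(x_\alpha)$ for all $\alpha<\theta$, and $L$ is bounded. By parts (i) and (ii), $\bar x:=x_\beta$ has both properties. □

## 3. Exact Ekeland variational principles

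From now on $g:X\to Y$ and $\Phi=S_{E,q}$. Given $x_0$, let $\lambda(x)$ be the supremum of the lengths of the finite Picard sequences from $x_0$ to $x$. The one-term sequence is allowed and $\sup\emptyset=-\infty$. Let
$$\bar\lambda(x):=\inf_{t>0}\ \sup\{\lambda(u):d(x,u)<t\}.$$

**Theorem 3.1 (Exact vector EVP).** *Let $x_0\in X$ and let $\ell:X\to\mathbb R\cup\{-\infty\}$ be bounded from above. If $S_{E,q}$ satisfies* (H), *then there exists $\bar x\in X$ such that*

- (a) $d(x_0,\bar x)\le\ell(\bar x)$,
- (b) $g(x)+d(\bar x,x)q\not\le_E g(\bar x)$ *for all* $x\in X\setminus\{\bar x\}$.

*Moreover,* (H) *holds in each of the following cases.*

**(W)** *For each countable compact $K\ni x_0$ and each step function $h:K\to\mathbb R_+$ with $h(x_0)=0$, the function $g+hq$ has a weak minimizer $x$ on $K$ with $h(x)\le\ell(x)$.*

**(P)** *$\ell=\bar\lambda$, and whenever a Picard sequence $(x_n)$ starts at $x_0$, has distinct consecutive terms and converges to $x$, one has $\liminf_n\operatorname{dist}(y,S_{E,q}(x_n))=0$ for all $y\in S_{E,q}(x)$.*

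The two cases are handled by the next two propositions.

**Proposition 3.2.** *If $y$ is an $h$-successor of $x$, then $g(y)+h(y)q\prec g(x)+h(x)q$. Consequently,* (W) *implies* (H).

**Proof.** The number $t:=d(x,y)-h(y)+h(x)$ is positive, and
$$\big(g(x)+h(x)q\big)-\big(g(y)+h(y)q\big)-tq=g(x)-g(y)-d(x,y)q\in E .$$
Thus a weak minimizer of $g+hq$ has no $h$-successor. □

**Proposition 3.3.** *If $\bar\lambda$ is bounded from above, then* (P) *implies* (H).

**Proof.** Let $K$ and $h$ be as in (H). Starting from $x_0$, pass to an $h$-successor as long as one exists. The resulting Picard sequence satisfies
$$h(x_n)\le\sum_{i<n}d(x_i,x_{i+1})\le\lambda(x_n). \tag{2}$$
If it is finite, its last term is the required point.

Otherwise it has finite length, so it converges to some $x\in K$. Its terms are pairwise distinct, since a closed loop could be repeated and would make $\lambda$ unbounded. As $K$ is $\Phi$-null, $r(x_n)\to0$. For $y\in S_{E,q}(x)$ we have
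$$d(y,x_n)\le\operatorname{dist}(y,S_{E,q}(x_n))+r(x_n),$$
so (P) gives $y=x$. Thus $x$ has no $h$-successor, and $h(x)\le\bar\lambda(x)$ follows from (2). □

**Proof of Theorem 3.1.** Assertion (b) says that $S_{E,q}(\bar x)\subseteq\{\bar x\}$. Apply Theorem 2.3 and Propositions 3.2 and 3.3. □

Case (P) recovers the main theorem of [2]. There the constant $c$ below is the value at $q$ of an additive minorant of $\xi$, which the proof in [2] takes to be positive.

**Corollary 3.4 ([2, Theorem 4.3]).** *Let $E+E\subseteq E$ and $E+(0,+\infty)q\subseteq E$. Let $\xi:Y\to\mathbb R\cup\{\pm\infty\}$ be $\le_E$-nondecreasing, with $\xi(y+tq)\ge\xi(y)+ct$ for some $c>0$ and all $y\in Y$, $t\ge0$. Suppose that $\xi(g(x_0))<+\infty$ and*
$$b:=\inf\{\xi(g(x)):x\in S_{E,q}(x_0)\}>-\infty .$$
*Suppose also that $S_{E,q}(x)\subseteq\operatorname{cl}S_{E,q}(x_n)$ for all $n$ and all sequences $x_n\to x$ as in* (P). *Then some $\bar x\in\operatorname{cl}S_{E,q}(x_0)\cup\{x_0\}$ satisfies* (b).

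**Proof.** We may assume $S_{E,q}(x_0)\ne\emptyset$. By the conditions on $E$ and the triangle inequality, $y\in S_{E,q}(x)$ implies $S_{E,q}(y)\subseteq S_{E,q}(x)$. So $\bar\lambda=-\infty$ outside $\operatorname{cl}S_{E,q}(x_0)\cup\{x_0\}$.

Along a Picard sequence from $x_0$ we have $\xi(g(x_{n+1}))+c\,d(x_n,x_{n+1})\le\xi(g(x_n))$. Hence $\bar\lambda\le(\xi(g(x_0))-b)/c$, and Theorem 3.1 applies in case (P). □

**Remark 1.** That case (P) needs no algebraic condition on $E$ is in essence known from [12,13]. The new content of Theorem 3.1 lies in (H) and (W).

Next we show that (H) is the exact requirement for a hereditary principle. For $C\subseteq X$, let $\mathcal M(C)$ be the set of metrics on $C$ that are Lipschitz equivalent to $d$.

**Corollary 3.5.** *Let $x_0$ and $\ell$ be as in Theorem 3.1. The following are equivalent.*

- (i) *For every closed $C\ni x_0$ and $\rho\in\mathcal M(C)$, some point satisfies* (a) *and* (b) *in the space $(C,\rho)$.*
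- (ii) *The same holds for every countable compact $C\ni x_0$ and $\rho\in\mathcal M(C)$.*
- (iii) *Condition* (H) *holds in $(C,\rho)$ for every closed $C\ni x_0$ and $\rho\in\mathcal M(C)$.*

**Proof.** The implication (i)⇒(ii) is trivial, and (iii)⇒(i) is Theorem 3.1.

Assume (ii), and let $K\subseteq C$ and $h$ be as in (H). The level sets of $h$ are finitely many disjoint compact sets, so $h$ is Lipschitz. Therefore
$$\rho'(x,y):=\max\{\rho(x,y),|h(x)-h(y)|\}$$
belongs to $\mathcal M(K)$. Let $x$ be given by (ii) for $(K,\rho')$. Then $h(x)\le\rho'(x_0,x)\le\ell(x)$. An $h$-successor $y$ of $x$ with respect to $\rho$ would satisfy $\rho'(x,y)=\rho(x,y)$, contrary to (b) in $(K,\rho')$. □

Let $D$ be a convex cone. Following [2, Definition 4.9], $g$ is *strictly $\le_D$-decreasing lower semicontinuous* if $g(x)\le_D g(x_n)$ for all $n$ whenever $x_n\to x$ and $g(x_n)-g(x_{n+1})\in D\setminus\{0\}$ for all $n$. These functions fall under (W), by the following Weierstrass-type argument (compare [9]).

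**Proposition 3.6.** *Let $E=D$ be a convex cone containing $0$, let $q\in D\setminus(-D)$, and let $g$ be strictly $\le_D$-decreasing lower semicontinuous. Let $K$ be countable and compact, $u\in K$, and $h$ a step function on $K$. Then $f:=g+hq$ has a weak minimizer $x$ on $K$ with $f(x)\le_D f(u)$.*

**Proof.** Here $\prec$ is transitive and irreflexive. Write $K=\{k_n:n\ge0\}$ and put $z_0:=u$. Let $z_{n+1}:=k_n$ if $f(k_n)\prec f(z_n)$, and $z_{n+1}:=z_n$ otherwise.

There is $x\in K$ with $f(x)\le_D f(z_n)$ for all $n$. This is clear if $(z_n)$ is eventually constant. If it is not, take a subsequence converging to some $x$, along which $f$ is $\prec$-decreasing and $h=h(x)$, and use the semicontinuity of $g$.

If $f(k_n)\prec f(x)$ for some $n$, then $z_{n+1}=k_n$. Thus $f(x)\le_D f(k_n)\prec f(x)$, which is impossible. □

Take $u=x_0$ and $\ell(x):=\sup\{t:g(x)+tq\le_D g(x_0)\}$. Then (W) holds, and $\ell\le\varepsilon$ if $x_0$ is a Kutateladze $\varepsilon q$-approximate solution. When $D$ is $q$-vectorial closed, Theorem 3.1 thus gives [2, Corollary 4.10].

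In the next theorem, nothing is assumed about the position of the weak minimizers.

**Theorem 3.7 (EVP from the Weierstrass property).** *Let $x_0\in X$ and $0\le\sigma<\delta\le+\infty$. Assume:*

**(W$_\delta$)** *For each nonempty countable compact $K\subseteq X$ and each step function $h:K\to[0,\delta)$, the function $g+hq$ has a weak minimizer on $K$.*

*Assume also one of the following conditions.*

**(L1)** *$g(x_0)\le_E g(x)+\sigma q$ for all $x\ne x_0$.*

**(L2)** *Each sequence $(y_n)$ in $g(X)$ has indices $i<j$ with $y_i\le_E y_j+\sigma q$.*

*Then there exists $\bar x\in X$ such that*

- (a) $\bar x=x_0$, *or* $g(x_0)\not\le_E g(\bar x)+sq$ *for all* $s<\min\{\delta,d(x_0,\bar x)\}$,
- (b) $g(x)+d(\bar x,x)q\not\le_E g(\bar x)$ *for all* $x\in X\setminus\{\bar x\}$.

*Under* (L1), *$d(x_0,\bar x)\le\sigma$. Moreover, $d(x_0,\bar x)\le N(\sigma+R)$ if $g(X)$ is a union of $N$ sets within each of which $y\le_E z+\sigma q$ for all $y,z$, and $R\ge0$ is such that $g(x)+tq\le_E g(u)$ implies $t\le R$ for all $x,u\in X$.*

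**Proof.** Consider the family of Lemma 2.2. Its points are pairwise distinct, by part (iii), Proposition 3.2 and (W$_\delta$) with $h=0$. We claim that, for $\gamma<\alpha<\theta$,
$$g(x_\gamma)\not\le_E g(x_\alpha)+sq\qquad\text{whenever }s<\min\{\delta,L(\alpha)-L(\gamma)\}. \tag{3}$$

Choose $s'$ with $\max\{s,0\}<s'<\min\{\delta,L(\alpha)-L(\gamma)\}$. Let $h:K_{\gamma,\alpha}\to[0,s']$ be given by Lemma 2.2(iv), and put $f:=g+hq$. By Proposition 3.2, no point other than $x_\alpha$ is a weak minimizer of $f$ on $K_{\gamma,\alpha}$. So $x_\alpha$ is one, by (W$_\delta$). If (3) failed, we would have
$$f(x_\gamma)+(s'-s)q=g(x_\gamma)+(s'-s)q\le_E g(x_\alpha)+s'q=f(x_\alpha),$$
a contradiction. This proves (3). Since $\sigma<\delta$, it follows that
$$\gamma<\alpha,\quad g(x_\gamma)\le_E g(x_\alpha)+\sigma q\quad\Longrightarrow\quad L(\alpha)-L(\gamma)\le\sigma. \tag{4}$$

Under (L1), (4) gives $L\le\sigma$. Under (L2), $L$ is bounded too. Otherwise we could choose $\alpha_0<\alpha_1<\cdots$ with $L(\alpha_{n+1})-L(\alpha_n)>\sigma$, and by (4) the sequence $(g(x_{\alpha_n}))$ would violate (L2).

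Hence $\bar x:=x_\beta$ from Lemma 2.2(ii) satisfies (b) and $d(x_0,\bar x)\le L(\beta)$. Assertion (a) follows from (3) with $\gamma=0$.

For the last estimate, (4) places all the numbers $L(\alpha)$ in $N$ intervals of length $\sigma$. Moreover $L(\alpha+1)-L(\alpha)\le R$. Therefore
$$[0,L(\beta))=\bigcup_{\alpha<\beta}[L(\alpha),L(\alpha+1))$$
is covered by $N$ intervals of length $\sigma+R$. □

**Corollary 3.8.** *Let $Y=\mathbb R^m$, $E=\mathbb R^m_+$ and $q\in\operatorname{int}\mathbb R^m_+$. Suppose that the components of $g$ are bounded from below and that* (W$_\delta$) *holds for some $\delta>0$. Then for every $\kappa>0$ there is $\bar x\in X$ such that*
$$g(x)+\kappa d(\bar x,x)q\not\le_E g(\bar x),\qquad\forall x\in X\setminus\{\bar x\}. \tag{5}$$

**Proof.** Every sequence in $g(X)$ has a subsequence along which each coordinate is nondecreasing or convergent. So (L2) holds for every $\sigma>0$. Apply Theorem 3.7 to the metric $\kappa d$. □

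A real function that attains its minimum on each nonempty countable compact set is strictly decreasing lower semicontinuous: consider the set $\{x_n:n\ge0\}\cup\{x\}$. By Proposition 3.6, for $m=1$ it therefore suffices to test $h=0$. For $m=2$ it does not.

**Example 3.9.** Let $X=[0,+\infty)$, $E=\mathbb R^2_+$ and $q=(1,1)$. With $\{\cdot\}$ denoting the fractional part, define the bounded function
$$g(x):=\Big(1-\{x\},\ 2^{-\lfloor x\rfloor}\big(2-\{2^{\lfloor x\rfloor}x\}\big)\Big).$$
Let $x<u$. If $\lfloor x\rfloor=\lfloor u\rfloor$, then $g_1(u)<g_1(x)$. Otherwise $g_2(u)\le2^{-\lfloor x\rfloor}<g_2(x)$. In both cases $g(x)\not\le_E g(u)$. So the largest point of any nonempty compact set is a Pareto minimizer of $g$ on that set.

However, for every $x$ we have $g(x+t)+tq=g(x)$ for all small $t>0$. Thus no point satisfies (5) with $\kappa\le1$.

## 4. Stable Ekeland variational principles

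Let $\varphi(y):=\inf\{t\in\mathbb R:y\in tq-E\}$ be the Gerstewitz functional. In this section we assume
$$E+E\subseteq E,\qquad E+(0,+\infty)q\subseteq E,\qquad\varphi\text{ is finite},\qquad\varphi(0)=0. \tag{6}$$
Every convex cone $E\ne Y$ with $q\in\operatorname{core}E$ satisfies (6). From the definitions, $\varphi$ is subadditive, $\varphi(y+tq)=\varphi(y)+t$, and
$$y\prec z\iff\varphi(y-z)<0\ \Longrightarrow\ y\le_E z\ \Longrightarrow\ \varphi(y-z)\le0. \tag{7}$$
Hence $p(y,z):=\max\{\varphi(y-z),\varphi(z-y)\}$ is a translation invariant pseudometric. It satisfies $p(y+tq,y)=|t|$ and $|\varphi(y)-\varphi(z)|\le p(y,z)$.

We say that $g$ has *precompact range* if each sequence in $g(X)$ has a subsequence that $p$-converges in $Y$. For cones as above in a finite-dimensional space, every bounded function has this property. A vector $y$ is a *cluster value* of $g$ at $x$ if $p(g(u_n),y)\to0$ for some sequence $u_n\to x$, possibly constant. We write $\operatorname{osc}h:=\sup h-\inf h$.

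**Definition 4.1.** Let $0<\delta\le+\infty$. A *$\delta$-cycle* of $g$ consists of $k\ge1$ points $x_i\in X$, cluster values $y_i$ of $g$ at $x_i$, and real numbers $a_i$, all indexed modulo $k$. Its *height* $\max_i a_i-\min_i a_i$ must be less than $\delta$, and
$$\varphi(y_{i+1}-g(x_i))+a_{i+1}-a_i<0\qquad\text{for all }i. \tag{8}$$

**Lemma 4.2.** *In a $\delta$-cycle with the least possible $k$, the points $x_i$ are pairwise distinct and $p(y_i,g(x_i))>0$ for all $i$.*

**Proof.** Suppose that $x_i=x_j$ with $i\ne j$, say with $a_i\le a_j$. Then $\varphi(y_{i+1}-g(x_j))+a_{i+1}-a_j<0$. So the indices $i+1,\dots,j$, in cyclic order, form a shorter $\delta$-cycle.

Suppose that $p(y_i,g(x_i))=0$. If $k=1$, then (8) reads $0<0$. If $k\ge2$, subadditivity gives
$$\varphi(y_{i+1}-g(x_{i-1}))\le\varphi(y_{i+1}-g(x_i))+\varphi(y_i-g(x_{i-1}))<a_{i-1}-a_{i+1},$$
so the index $i$ can be deleted. □

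**Theorem 4.3 (Characterization of the stable EVP).** *Assume* (6), *let $g$ have precompact range, and let $0<\delta\le+\infty$. The following are equivalent.*

- (i) *For each nonempty closed $C\subseteq X$, each continuous $h:C\to\mathbb R$ with $\operatorname{osc}h<\delta$ and each $\kappa>0$, there is $\bar x\in C$ such that $f:=g+hq$ satisfies*
$$f(x)+\kappa d(\bar x,x)q\not\le_E f(\bar x),\qquad\forall x\in C\setminus\{\bar x\}.$$
- (ii) *$g$ has no $\delta$-cycle.*
- (iii) *For each nonempty compact $K\subseteq X$ and each continuous $h:K\to\mathbb R$ with $\operatorname{osc}h<\delta$, the function $g+hq$ has a weak minimizer on $K$.*

*If $\delta=+\infty$, they are also equivalent to:*

- (iv) *There is a $\le_E$-nondecreasing $\xi:Y\to\mathbb R$, with $\xi(y+tq)=\xi(y)+t$ for all $y\in Y$ and $t\in\mathbb R$, such that $\xi\circ g$ is lower semicontinuous.*

**Proof.** (i)⇒(ii). Suppose that a $\delta$-cycle exists, and take one as in Lemma 4.2. Fix $n_0\ge4$ with $\max_i a_i-\min_i a_i+2^{-n_0}<\delta$. For $n\ge n_0$ choose points $u_{i,n}$ with
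$$d(u_{i,n},x_i)\le4^{-n},\qquad p(g(u_{i,n}),y_i)\le4^{-n}.$$
By Lemma 4.2, we can take them distinct from each other and from all the $x_j$.

The set $C$ of all the points $x_i$ and $u_{i,n}$ is compact. Put $h(x_i):=a_i$ and $h(u_{i,n}):=a_i+2^{-n}$. Then $h$ is continuous and $\operatorname{osc}h<\delta$. By (8), we can choose $\kappa\in(0,1]$ so that
$$\varphi(y_{i+1}-g(x_i))+a_{i+1}-a_i+\kappa d(x_i,x_{i+1})<0\qquad\text{for all }i.$$
With $f:=g+hq$, this gives, for large $n$,
$$\varphi(f(u_{i+1,n})-f(x_i))+\kappa d(x_i,u_{i+1,n})<0 .$$
Also, for every $n\ge n_0$,
$$\varphi(f(u_{i,n+1})-f(u_{i,n}))+\kappa d(u_{i,n},u_{i,n+1})\le4\cdot4^{-n}-2^{-n-1}<0 .$$
By (7), no point of $C$ has the property in (i).

(ii)⇒(iii). Suppose that $f:=g+hq$ has no weak minimizer on $K$. The $p$-closure $A$ of $f(K)$ is compact, because $g$ has precompact range and $h$ is bounded. Since $K$ is compact, each $y\in A$ is a cluster value of $f$ at some point $x(y)\in K$. As $x(y)$ is not a weak minimizer, there is $y^+\in f(K)$ with
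$$w(y):=-\varphi\big(y^+-f(x(y))\big)>0.$$

Let $\Gamma(y)$ be the set of those $z\in A$ such that, for every $\varepsilon>0$, there are $k\ge1$ and $v_0=y,v_1,\dots,v_k=z$ in $A$ with $\sum_{i<k}p(v_{i+1},v_i^+)<\varepsilon$. This set contains $y^+$. It is closed, as one sees by moving the last point of a chain. Concatenating chains shows that $z\in\Gamma(y)$ implies $\Gamma(z)\subseteq\Gamma(y)$.

By compactness, every nested family of sets $\Gamma(y)$ has a common point $z$, and $\Gamma(z)$ is contained in all its members. Zorn's lemma therefore gives a minimal set $\Gamma(y^*)$. Fix $y\in\Gamma(y^*)$. Then $\Gamma(y)=\Gamma(y^*)$, so $y\in\Gamma(y)$.

Take a chain $v_0=y,\dots,v_k=y$ whose errors $e_i:=p(v_{i+1},v_i^+)$ satisfy
$$e:=\sum_{i<k}e_i<\min\{w(y),\ \delta-\operatorname{osc}h\}.$$
Put $b_0=b_k:=0$ and $b_i:=e_i+\dots+e_{k-1}$ for $0<i<k$. Define
$$x_i:=x(v_i),\qquad y_i:=v_i-h(x_i)q,\qquad a_i:=h(x_i)+b_i .$$
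Since $h$ is continuous, $y_i$ is a cluster value of $g$ at $x_i$. The height is at most $\operatorname{osc}h+e<\delta$. Finally,
$$\varphi(y_{i+1}-g(x_i))+a_{i+1}-a_i=\varphi(v_{i+1}-f(x_i))+b_{i+1}-b_i\le e_i-w(v_i)+b_{i+1}-b_i .$$
The right-hand side equals $e-w(y)<0$ for $i=0$, and $-w(v_i)<0$ for $0<i<k$. We have found a $\delta$-cycle, contrary to (ii).

(iii)⇒(i). On $C$, the function $f=g+hq$ satisfies (W$_{\delta'}$) with $\delta':=\delta-\operatorname{osc}h>0$. Fix $\sigma\in(0,\delta')$. Since $f$ has precompact range, each sequence $(y_n)$ in $f(C)$ has indices $i<j$ with $p(y_i,y_j)<\sigma$. Then $y_i\le_E y_j+\sigma q$ by (7), so (L2) holds. Apply Theorem 3.7 to $f$ on $(C,\kappa d)$.

Now let $\delta=+\infty$.

(iv)⇒(iii). The lower semicontinuous function $\xi\circ(g+hq)=\xi\circ g+h$ attains its minimum on $K$. Since $y\prec z$ implies $\xi(y)<\xi(z)$, any minimum point is a weak minimizer.

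(ii)⇒(iv). For all $x_1,\dots,x_k\in X$ and cluster values $y_i$ at $x_i$, we have
$$\sum_{i=1}^k\varphi(y_{i+1}-g(x_i))\ge0\qquad(y_{k+1}:=y_1). \tag{9}$$
Indeed, if the sum were $-k\tau<0$, then $a_1:=0$ and $a_{i+1}:=a_i-\tau-\varphi(y_{i+1}-g(x_i))$ would define a cycle. Put
$$\xi(y):=\inf\Big\{\varphi(y_1)+\sum_{i=1}^{k-1}\varphi(y_{i+1}-g(x_i))+\varphi(y-g(x_k))\Big\},$$
where the infimum runs over all such finite families. Since
$$\varphi(y_1-g(x_k))\le\varphi(y_1)+\varphi(-y)+\varphi(y-g(x_k)),$$
inequality (9) gives $\xi(y)\ge-\varphi(-y)$. So $\xi$ is finite.

Clearly $\xi(y+tq)=\xi(y)+t$ and $\xi(y)\le\xi(z)+\varphi(y-z)$. Hence $\xi$ is $\le_E$-nondecreasing and $p$-continuous. If $y$ is a cluster value at $x$, appending the pair $(x,y)$ to a family shows that $\xi(g(x))\le\xi(y)$.

Let $u_n\to x$. Pass to a subsequence along which $\xi(g(u_n))$ tends to its lower limit and $g(u_n)$ converges to some $y$. That lower limit equals $\xi(y)\ge\xi(g(x))$. Thus $\xi\circ g$ is lower semicontinuous. □

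The next example separates these results both from the principles recalled in the introduction and from the scalarization in (iv).

**Example 4.4.** Let $X=[0,+\infty)$, $E=\mathbb R^2_+$ and $q=(1,1)$, so that $\varphi$ is the maximum of the two coordinates. Define
$$g(x):=\begin{cases}(5-x,\,5-x)&\text{if }0\le x<1,\\ (8-x,\,4-x)&\text{if }1\le x<4,\\ (2+e^{4-x})\,q&\text{if }x\ge4.\end{cases}$$
There are two cluster values different from the value of $g$. They are $(4,4)$ at $x_1=1$, where $g(1)=(7,3)$, and $(4,0)$ at $x_2=4$, where $g(4)=(3,3)$.

Neither point forms a cycle alone. For the pair, (8) reads $1<a_2-a_1<3$. By Lemma 4.2, a $\delta$-cycle exists exactly when $\delta>1$. Thus (i)–(iii) hold for $\delta=1$ and Theorem 3.7 applies from every starting point, although (iv) fails.

On the other hand, $S_{E,q}(0)=[0,1)$. No point of $[0,4)$ satisfies (b), because there $g(x+t)+tq=g(x)$ for small $t>0$. So the conclusion of [2, Theorem 4.3] is false for $x_0=0$. The same is true of any conclusion that places the solution in the closure of the Picard sequences starting at $0$.

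**Remark 2.** If only $h=0$ is allowed, neither of the assertions (i) and (iii) implies the other. Example 3.9 satisfies (iii) but not (i). For the converse, take $Y=\mathbb R$, $E=\mathbb R_+$, $q=1$ and $X=\{0\}\cup\{1/n:n\ge1\}$, with $g(0)=1$ and $g(1/n)=2^{-n}$. This function has no minimizer on the compact set $X$. Yet (i) holds. For finite $C$, take the minimum point. For infinite $C$, take $1/n\in C$ with $2^{-n}<\kappa/(n(n+1))$.

## 5. Conclusions

The closedness assumption in the exact vector EVP of [2] is one way of passing a test on countable compact sets. Under a lower boundedness condition, the existence of weak minimizers on such sets also yields the principle, provided it persists under small step perturbations. Under (6) and for precompact ranges, the stable forms of the Ekeland and Weierstrass theorems are equivalent, and both are decided by the cycles formed by the jumps of the function. In that setting, stability under all bounded continuous perturbations amounts to the lower semicontinuity of a monotone translative scalarization, while stability under small ones is strictly weaker.

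## References

[1] Bao, TQ, Cobzaş, S, Soubeyran, A. Variational principles, completeness and the existence of traps in behavioral sciences. Ann. Oper. Res. 2018;269:53–79.

[2] Bao, TQ, Gutiérrez, C, Novo, V, Ródenas-Pedregosa, JL. Exact and approximate vector Ekeland variational principles. Version of October 8, 2020.

[3] Bao, TQ, Théra, M. On extended versions of Dancs-Hegedüs-Medvegyev's fixed-point theorem. Optimization 2017;66:875–887.

[4] Bottaro Aruffo, A, Bottaro, G. Some variational results using generalizations of sequential lower semicontinuity. Fixed Point Theory Appl. 2010; Article ID 323487.

[5] Caristi, J. Fixed point theorems for mappings satisfying inwardness conditions. Trans. Amer. Math. Soc. 1976;215:241–251.

[6] Dancs, S, Hegedüs, M, Medvegyev, P. A general ordering and fixed-point principle in complete metric space. Acta Sci. Math. 1983;46:381–388.

[7] Easton, R. Chain transitivity and the domain of influence of an invariant set. In: The Structure of Attractors in Dynamical Systems. Lecture Notes in Math. 668. Berlin: Springer; 1978. p. 95–102.

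[8] Ekeland, I. On the variational principle. J. Math. Anal. Appl. 1974;47:324–353.

[9] Gajek, L, Zagrodny, D. Weierstrass theorem for monotonically semicontinuous functions. Optimization 1994;29:199–203.

[10] Gigli, N. Some examples of use of transfinite induction in analysis. arXiv:2512.16973.

[11] Hamel, AH, Zălinescu, C. Minimal element theorems revisited. arXiv:1805.12193.

[12] Ivanov, M, Zlateva, N. Long orbit or empty value principle, fixed point and surjectivity theorems. C. R. Acad. Bulgare Sci. 2016;69:553–562.

[13] Kamburova, D. Fixed point theorems for set-valued maps with contractive orbits. arXiv:2601.17380.

[14] Kirk, WA, Saliga, LM. The Brézis-Browder order principle and extensions of Caristi's theorem. Nonlinear Anal. 2001;47:2765–2778.

[15] Qiu, JH. A pre-order principle and set-valued Ekeland variational principle. J. Math. Anal. Appl. 2014;419:904–937.

[16] Rockafellar, RT. Characterization of the subdifferentials of convex functions. Pacific J. Math. 1966;17:497–510.
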